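\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{A Discontinuous Phase Transition for Support Recovery\\
in the Measurement-Constrained Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
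\maketitle

\begin{abstract}
We consider $n$ deterministic vectors in $\mathbb{R}^d$ that share a support of size $k$ and have nonzero magnitudes in $[x_{\min},x_{\max}]$. Each is observed through $m$ noisy Gaussian measurements. Ramesh, Murthy and Tyagi showed that order $(k/m)^2\log d$ samples suffice to recover the support when $2\log d\le m<k$. We show that the regime $1\ll m\ll k$ contains two phases, and we find the sample complexity in each up to a factor $1+o(1)$. The phase depends on whether an explicit quantity $\sR$, the resolution of one sample, is below or above $k\log 2$. Below this point the quadratic law is exact, at every dynamic range and noise level, and a closed form estimator attains the optimal constant. Above it, for $k$ polynomially smaller than $d$, the sample complexity drops to $k\log(d/k)/(\sR-k\log2)$.
\end{abstract}

\section{Introduction}
The support of a single $k$-sparse vector in $\mathbb{R}^d$ can be found from order $k\log(d-k)$ noisy Gaussian measurements, provided its nonzero entries are not too small \cite{Wai}. When $n$ vectors share a support, fewer measurements of each are needed. The basic question is then how many samples $n$ are required for a given number $m$ of measurements per sample.

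Park, Yu and Lee \cite{PYL} gave sufficient conditions for $m>k$, along with a necessary condition from Fano's inequality. Baron et al.\ \cite{DCS} observed that for random inputs a correlation statistic succeeds even with $m<k$, as $n\to\infty$. For Gaussian inputs and $(\log k)^2\le m<k/2$, Ramesh, Murthy and Tyagi \cite{RMT19} found the order $(k/m)^2\log (k(d-k))$. The work closest to ours is their later paper \cite{RMT21} on deterministic inputs. For error probability $\delta$, noise variance $\sigma^2$ and $m\ge2\log(d/\delta)$, it bounds the sample complexity by
\begin{equation}\label{eq:old}
O\bigg(\frac{x_{\max}^4}{x_{\min}^4}\max_{j\in\{1,2\}}\Big(\frac km+\frac{\sigma^2}{x_{\max}^2}\Big)^{j}\log\frac d\delta\bigg).
\end{equation}
The matching lower bound stated in \cite[Corollary 2]{RMT21} is imported from the Gaussian model. Gaussian inputs do not have magnitudes in a prescribed interval, so that argument does not decide whether \eqref{eq:old} is tight.

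In this work we decide this for $1\ll m\ll k$, outside a critical window. The answer is governed by
\begin{equation}\label{eq:R}
\sR=m\log\frac1\eps,\qquad\text{where}\quad
\eps^2=\frac{k(x_{\max}-x_{\min})^2+m\sigma^2}{kx_{\max}^2+m\sigma^2}.
\end{equation}
Here $\eps$ is the relative uncertainty left in a measurement once the support and the signs of the input are known. We call $\sR$ the resolution of a sample. If $\sR$ is below $k\log2$, the entropy of the signs, then \eqref{eq:old} has the right order, and we find the exact constant. If $\sR$ is above $k\log2$, then \eqref{eq:old} is too large by a factor of order at least $(k/m)^2$, and we again find the exact asymptotics. We also prove a nonasymptotic form of \eqref{eq:old} for every $m\ge2$.

The main difficulty is the lower bound just below the transition. There the law of the measurements is a mixture of $2^k$ very narrow components. We must show that it reveals no more about one column of the measurement matrix than a correlation does.

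Several of our ideas come from other problems. Discontinuous transitions for decoding one discrete vector were predicted by Tanaka \cite{Tan}, and one was proved for sparse binary regression by Reeves, Xu and Zadik \cite{RXZ}. We use a truncated second moment in the spirit of the latter. Studying one new measurement under the posterior given the others follows Reeves and Pfister \cite{RP}. The factor $\sqrt{\log k}+\sqrt{\log(d-k)}$ is familiar from the Gaussian sequence model \cite{BNST}. Other tools are credited where they are used.

\textit{Notation.} Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. We write $|x|$ for the Euclidean norm, $\|J\|$ for the operator norm, and $G_{iu}$ for column $u$ of $G_i$. The $\cN(0,\tau^2)$ density is $\varphi_\tau$, and $\varphi=\varphi_1$. Positive constants $c,C$ may change between lines and may depend on quantities that have been declared fixed.

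\textit{Organization.} Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:disc} lists open questions. The lemmas are proved in the appendices.

\section{Problem formulation and main result}\label{sec:main}
We observe $\Phi_i$ and $Y_i=\Phi_ix_i+W_i$ for $i\in[n]$. The noise vectors $W_i\sim\cN(0,\sigma^2I_m)$ are independent of each other and of the matrices, and $\sigma=0$ is allowed. The assumptions are those of \cite{RMT21}.

\begin{assumption}\label{a1}
All entries of $\Phi_1,\dots,\Phi_n\in\mathbb{R}^{m\times d}$ are independent $\cN(0,1/m)$ variables.
\end{assumption}
\begin{assumption}\label{a2}
Every $x_i$ has the same support $\cS\subset[d]$ of size $k$, and $0<x_{\min}\le|x_{iu}|\le x_{\max}$ for $u\in\cS$.
\end{assumption}
\begin{definition}
The sample complexity $n^*$ is the least $n\ge1$ for which some estimator $\hat\cS$, which may depend on the parameters, has $\Pr(\hat\cS\ne\cS)\le\delta$ for all supports and inputs allowed by Assumption \ref{a2}.
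\end{definition}

\begin{theorem}\label{thm:main}
Fix $\delta,\eta\in(0,1)$. Let $m\to\infty$ and $k/m\to\infty$ with $k\le d/2$, and let $x_{\min},x_{\max},\sigma$ vary arbitrarily. Under Assumptions \ref{a1} and \ref{a2} the following hold.
\begin{enumerate}
\item[(i)] If $\sR\le(1-\eta)k\log2$, then
\[
n^*=(4+o(1))\,\frac{x_{\max}^4}{x_{\min}^4}\Big(\frac km+\frac{\sigma^2}{x_{\max}^2}\Big)^2\Big(\sqrt{\log k}+\sqrt{\log(d-k)}\Big)^2 .
\]
\item[(ii)] If $(1+\eta)k\log2\le\sR<\infty$ and $k\le d^{1-\eta}$, then
\[
n^*=\bigg\lceil(1+o(1))\,\frac{k\log(d/k)}{\sR-k\log2}\bigg\rceil .
\]
If $\sR=\infty$, then $n^*=1$.
\end{enumerate}
\end{theorem}

The upper bound in (i) comes from the next result. It contains \eqref{eq:old} and removes the condition $m\ge2\log(d/\delta)$.

\begin{theorem}\label{thm:corr}
Let $m\ge2$, $1\le k<d$, $\delta\in(0,1)$ and $\Delta=(m-1)x_{\min}^2/(kx_{\max}^2+m\sigma^2)$. An estimator that knows only $k$ and runs in time $O(dmn)$ has error probability at most $\delta$ whenever
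\[
n\ge\frac{4(1+2\Delta)}{\Delta^2}\bigg(\sqrt{\log\frac{2k}\delta}+\sqrt{\log\frac{2(d-k)}\delta}\bigg)^2 .
\]
\end{theorem}

Without noise, Theorem \ref{thm:main} takes the following form.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $\sigma=0$, $x_{\min}<x_{\max}$ and $k\le d^{1-\eta}$. Put $m_c=k/\log_2\frac{x_{\max}}{x_{\max}-x_{\min}}$. Then
\[
n^*=\begin{cases}
\Theta\Big(\dfrac{x_{\max}^4}{x_{\min}^4}\dfrac{k^2}{m^2}\log d\Big),& m\le(1-\eta)m_c,\\[3mm]
\Big\lceil(1+o(1))\dfrac{m_c}{m-m_c}\log_2\dfrac dk\Big\rceil,& m\ge(1+\eta)m_c.
\end{cases}
\]
\end{corollary}

Thus the lower bound in \cite[Corollary 2]{RMT21} holds below $m_c$ and fails above it. The transition also survives noise. For instance, if $x_{\min}=x_{\max}=1$ and $\sigma^2=1/m$, it occurs at $m\sim2k/\log_2k$, where $n^*$ falls from order $(\log k)^2\log d$ to order $\log d$.

For the proofs, we multiply the observations by $\sqrt m$ and write
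\[
Y_i=G_ix_i+\tau Z_i,\qquad \tau^2=m\sigma^2,
\]
where $G_i$ and $Z_i$ have standard normal entries. We also put
\[
a=x_{\min},\quad b=x_{\max},\quad v^2=kb^2+\tau^2,\quad \sD=\sR-k\log2,\quad H=\log\tbinom dk .
\]
In asymptotic arguments, inequalities are meant to hold far enough along the sequence of parameters.

\section{Analysis of the estimators}\label{sec:upper}

\subsection{A normalized correlation estimator}
Let $\xi_{iu}=G_{iu}^\top Y_i/|Y_i|$, and output the $k$ indices with the largest values of $\sum_i\xi_{iu}^2$. Apart from the division by $|Y_i|$, this is the estimator of \cite{RMT19,RMT21}. The division removes the heavy tails and gives an exact formula.

\begin{lemma}\label{lem:laplace}
Consider one sample with input $x$. For nonempty $U\subset[d]$ let $\theta=|x_U|^2/(|x|^2+\tau^2)$. Then for $\lambda\ge0$,
\[
\E\exp\Big(-\frac\lambda2\sum_{u\in U}\xi_u^2\Big)=(1+\lambda)^{-|U|/2}\Big(1-\frac{\lambda\theta}{1+\lambda}\Big)^{(m-1)/2}.
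\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Put $t_1=\log(2k/\delta)$, $t_0=\log(2(d-k)/\delta)$ and $q=\sqrt{1+2\Delta}$. For $u\in\cS$ we have $(m-1)\theta\ge\Delta$, so Lemma \ref{lem:laplace} gives
\[
\log\E e^{-\lambda(\xi_{iu}^2-1-\Delta)/2}\le\frac{\lambda-\log(1+\lambda)}2+\frac{\Delta\lambda^2}{2(1+\lambda)}\le\frac{q^2\lambda^2}4 .
\]
By the Chernoff bound, $\sum_i\xi_{iu}^2>n+n\Delta-2q\sqrt{nt_1}$ except with probability $e^{-t_1}$. For $u\notin\cS$ the sum is $\chi^2_n$. By \cite[Lemma 1]{LM} it is below $n+2\sqrt{nt_0}+2t_0$ except with probability $e^{-t_0}$.

The hypothesis reads $\sqrt n\Delta\ge2q(\sqrt{t_0}+\sqrt{t_1})$. It implies $\sqrt{t_0/n}\le\Delta/(2q)\le q-1$, and hence
\[
n\Delta-2q\sqrt{nt_1}\ge2q\sqrt{nt_0}\ge2\sqrt{nt_0}+2t_0 .
\]
A union bound over $u$ completes the proof.
\end{proof}

Since $\Delta\le m/k\to0$ in Theorem \ref{thm:main}, the upper bound in part (i) follows.

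\subsection{A sign decoding estimator}
We turn to the upper bound in part (ii). Scale so that $a=1$. A \emph{sign vector on} $\cS'$ is an element of $\{0,\pm1\}^d$ with support $\cS'$. If $\eps=0$, the input is a sign vector and there is no noise. Distinct sign vectors have distinct images almost surely, so $n^*=1$.

Let $\eps>0$ and $\sL=\log(1/\eps)$. Then $\sL\ge(k/m)\log2\to\infty$ and $\sD\ge c\sR\ge ck$. Also $H\sim k\log(d/k)\ge\eta k\log d$. By \eqref{eq:R} we have $b\to1$ and $v^2\le2k$, so
\begin{equation}\label{eq:near}
|x_i-\sgn(x_i)|^2+\tau^2\le2k\eps^2 .
\end{equation}
For a fixed $s$, the entries of $Y_i-G_is$ are independent $\cN(0,|x_i-s|^2+\tau^2)$ variables. We will use the Chernoff bounds
\begin{equation}\label{eq:chi}
\Pr(\chi_j^2\ge4j)\le e^{-j/2},\qquad \Pr(\chi^2_j\le tj)\le(et)^{j/2}.
\end{equation}
Fix $\gamma>0$, and fix $\zeta\in(0,1/2)$ with $(1-\zeta)^2(1+\eta)>1$.

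\textit{First stage.} Say that a $k$-set $\cS'$ \emph{fits} sample $i$ if $|Y_i-G_is|^2\le8mk\eps^2$ for some sign vector $s$ on $\cS'$. Take $n_1=\lceil(1+\gamma)H/\sD\rceil$ samples, and let $\tilde\cS$ be a set that fits the most of them. By \eqref{eq:near}, \eqref{eq:chi} and Markov's inequality, $\cS$ fits at least $(1-1/m)n_1$ samples except with probability $me^{-m/2}$.

Let $|\cS\setminus\cS'|=j\ge1$. A sign vector on $\cS'$ differs from $\sgn(x_i)$ in some number $j'\ge j$ of coordinates of $\cS$. By \eqref{eq:chi}, it produces a fit with probability at most $(22k\eps^2/j')^{m/2}$. The vectors with $j'\ge k/\sL^2$ therefore contribute at most
\[
2^k(22\eps^2\sL^2)^{m/2}=e^{-(1-o(1))\sD}.
\]
The other vectors exist only if $j<k/\sL^2$, and there are $e^{o(k)}$ of them. If $j\ge k\eps^{2-2\zeta}$, they contribute at most $e^{o(k)}(22\eps^{2\zeta})^{m/2}\le e^{-c\sD}$.

A set that fits each sample with probability at most $p$ fits at least $(1-1/m)n_1$ of them with probability at most $2^{n_1}p^{(1-1/m)n_1}$. At most $2(kd)^{k/\sL^2}=e^{o(H)}$ sets have $j<k/\sL^2$. Hence
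\[
\Pr\big(|\cS\setminus\tilde\cS|\ge k\eps^{2-2\zeta}\big)\le me^{-m/2}+e^{H-(1-o(1))n_1\sD}+e^{o(H)-cn_1\sD}\to0 .
\]
If $k\eps^{2-2\zeta}\le1$, then $\tilde\cS=\cS$ with probability tending to one, and we stop.

\textit{Second stage.} Otherwise $\sL\le\log k$, and so $n_1\ge ck\log d/(m\sL)\to\infty$. Condition on a set $\tilde\cS$ with $|\cS\setminus\tilde\cS|<k\eps^{2-2\zeta}$. We correct it on fresh samples by splitting the rows and debiasing, as is done for one sample in \cite{NT}.

For a fresh sample with input $x$, let $\hat s$ be the sign vector on $\tilde\cS$ with the smallest residual on the first $m_1=\lceil(1-\zeta)m\rceil$ rows. Some sign vector $s$ on $\tilde\cS$ has $|x-s|^2+\tau^2\le5k\eps^{2-2\zeta}$. Comparing with it and using \eqref{eq:chi}, we get
\[
\Pr\big(|x-\hat s|^2>k/\sL^2\big)\le e^{-m_1/2}+2^k\big(20e\sL^2\eps^{2-2\zeta}\big)^{m_1/2}\le2e^{-m/4}.
\]
The last step uses the choice of $\zeta$ and $m=o(\sR)$.

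Let $(G',Y')$ denote the other $m_2\ge\zeta m/2$ rows, and set $\hat x=\hat s+G'^\top(Y'-G'\hat s)/m_2$. Given $\hat s$, the error $\hat x_u-x_u$ is an average of $m_2$ independent centered products of two Gaussian variables. The two variances are $1$ and $|x-\hat s|^2+\tau^2$, and the latter is at most $2k/\sL^2$ outside the event above. Since $\sL^2\le k$, Bernstein's inequality gives
\[
\Pr(|\hat x_u-x_u|\ge1/2)\le4e^{-cm\sL^2/k}.
\]
Declare $u\in\hat\cS$ if $|\hat x_u|>1/2$ in a majority of $n_2$ fresh samples. Since $m\sL^2/k\to\infty$, the choice $n_2=\lceil Ck\log d/(m\sL^2)\rceil$ makes each decision wrong with probability at most $d^{-2}$. Finally, $n_2\le1+O(n_1/\sL)=o(n_1)$. As $\gamma$ is arbitrary, the upper bound in (ii) is proved.

\section{Analysis of the lower bounds}\label{sec:lower}
We draw the support uniformly from a finite family and draw the inputs independently from a prior that obeys Assumption \ref{a2}. We then show that the best average success probability tends to zero.

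We may assume $\tau>0$. Indeed, the best success probability is a supremum over randomized rules that are continuous in the data, so it is lower semicontinuous as $\tau\downarrow0$. When $\tau=0<\eps$, we can thus add so little noise that this probability falls by at most $1/k$, while $v$ and $\sR$ change by factors $1+o(1)$.

\subsection{A prior of constant norm}
Fix an integer $K\ge5$ and put $\beta=1/K$. Choose $\ell\in\{\lceil\beta k\rceil,\lceil\beta k\rceil+1\}$ with $k-\ell$ even. The support has $\ell$ \emph{weak} coordinates of magnitude $a$. The other coordinates form pairs with squared magnitudes
\[
b^2-\beta(b^2-a^2)t\quad\text{and}\quad b^2-\beta(b^2-a^2)(1-t),
\]
where $t$ is uniform on $[0,1]$, independently for each pair. The signs are uniform and independent of each other and of the magnitudes. Then $v_0^2=|x|^2+\tau^2$ is not random, and $(1-2\beta-2/k)v^2\le v_0^2\le v^2$.

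We also need parts of this model. A \emph{block} $B$ consists of at least $\beta k/3$ pairs and of Gaussian noise with variance $\tau_B^2\in[\beta\tau^2,\tau^2]$. If $b\le2a$, it may also contain weak coordinates, and in that case the whole model is a block. All magnitudes in a block lie in $[b/2,b]$. We write $r$ for its number of coordinates and $N=G_Bx_B+\tau_BZ$ for its output. We put $v_B^2=|x_B|^2+\tau_B^2$, and call $\rho=x_B^\top x_B'/v_B^2$ the overlap of two inputs. Let $\E_0$ denote expectation over two independent draws from the prior.

\begin{lemma}\label{lem:prior}
For a block, $1\le q\le3m$ and $0<\zeta\le1/8$, we have $\E_0(1-|\rho|)^{-q}\le(C/\eps^2)^q$ and
\[
\E_0\big[(1-|\rho|)^{-q}\one\{|\rho|>1-\zeta\}\big]\le2^{1-r}e^{rh(4\zeta)}(C/\eps^2)^q,
\]
where $C$ depends only on $\beta$.
\end{lemma}

Scale a block so that $v_B=1$, and drop the subscript $B$. For one row $g$ and one measurement $y$, let $M_x(y,g)=\varphi_\tau(y-g^\top x)/\varphi(y)$. In terms of the orthonormal Hermite polynomials $\mathsf h_j$, Mehler's formula gives
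\begin{equation}\label{eq:mehler}
M_x=\sum_{j\ge0}|x|^j\,\mathsf h_j\Big(\frac{g^\top x}{|x|}\Big)\mathsf h_j(y),\qquad
\E_g[M_xM_{x'}]=\frac{e^{y^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}} .
\end{equation}
The last expression has mean $1/(1-\rho)$ when $y\sim\cN(0,1)$.

\subsection{The lower bound above the transition}
Take $K=5$. In part (ii) we have $b/a\to1$, so the whole model is a block. Scale it to $v_0=1$. Let $\cS$ be uniform over all $k$-sets, with the roles of its coordinates assigned by their order. Let $Q$ be the law under which $Y$ is standard normal and independent of $G$. Let $\Lambda_i$ be the likelihood ratio of sample $i$ under the true support, relative to $Q$.

Since $\rho/(1+\rho)\le1/2$, equation \eqref{eq:mehler} and Lemma \ref{lem:prior} give, for each fixed $\zeta\le1/8$,
\[
\E\big[\Lambda_ie^{-|Y_i|^2/2}\big]=\E_Q\big[\Lambda_i^2e^{-|Y_i|^2/2}\big]\le\E_0(1-|\rho|)^{-m/2}\le\zeta^{-m/2}+e^{\sD+kh(4\zeta)+O(m)} .
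\]
As $\sD\ge\eta k\log2$ and $\zeta$ is arbitrary, the left side is at most $e^{(1+o(1))\sD}$. Also $\E|Y_i|^2=m=o(\sD)$.

Fix $\gamma\in(0,1)$ and let $n\le(1-\gamma)H/\sD$. Apply Markov's inequality to $\prod_i\Lambda_ie^{-|Y_i|^2/2}$ and to $\sum_i|Y_i|^2$. This shows that $\prod_i\Lambda_i\le e^{(1-\gamma/2)H}$ with probability $1-o(1)$. Every estimator therefore has
\[
\Pr(\hat\cS=\cS)\le o(1)+e^{-H}\sum_{\cS'}e^{(1-\gamma/2)H}Q^{n}(\hat\cS=\cS')\to0 .
\]
This completes the proof of part (ii).

\subsection{The lower bound below the transition}
Consider one sample and a weak coordinate $u$. Let $p(y|G)$ be the density of $Y$ given the matrix and the support. The key estimate concerns the Fisher information about column $u$,
\[
\cF=\E\,|\nabla_{G_u}\log p(Y|G)|^2 .
\]

\begin{lemma}\label{lem:column}
If $\sR\le(1-\eta)k\log2$, then $\cF\le(1+C_0\beta+o(1))\,m^2a^4/v^4$. Here $C_0$ is an absolute constant, and for fixed $\beta,\eta$ the $o(1)$ term depends only on $m$ and $k$.
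\end{lemma}

Now let $K\to\infty$ so slowly that $K\le\log k$ and $\cF\le(1+o(1))m^2a^4/v^4$. Put $\Delta_0=(m-1)a^2/v_0^2$. Then $\Delta_0\sim\Delta\to0$, $\cF\le(1+o(1))\Delta_0^2$ and $\ell\ge k/\log k$.

Fix the positions of the pairs, and choose the weak set $U$ uniformly among the $\ell$-subsets of the other indices. Fix $\gamma\in(0,1)$. Since samples can be discarded, it suffices to show that recovery fails for
\[
n=\Big\lfloor4(1-\gamma)\big(\sqrt{\log k}+\sqrt{\log(d-k)}\big)^2/\Delta^2\Big\rfloor .
\]
Let $E$ be the event that at least $\frac12(d-k)^{\gamma/4}$ candidate sets have likelihood at least that of $U$. On $E$, the posterior probability of $U$ is at most $2(d-k)^{-\gamma/4}$. Thus every estimator succeeds with probability at most $\Pr(E^c)+o(1)$. We condition on $U$ and prove that $\Pr(E)\to1$.

\textit{Step 1: the conditional law of a weak column.} Fix $u\in U$, and write $g=G_u$, $w=Y/|Y|$ and $\xi=g^\top w$. Let $P$ be the law of $(Y,G_{\cS\setminus\{u\}},g)$ for one sample. Let $Q_t$ have the same law for the first two components, with $g$ conditionally $\cN(0,I+tww^\top)$. Then
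\begin{equation}\label{eq:Qt}
\log\frac{dQ_t}{dQ_0}=\frac{t\xi^2}{2(1+t)}-\frac12\log(1+t).
\end{equation}
We have $\nabla_g\log(dP/dQ_0)=\nabla_g\log p(Y|G)$. Gaussian integration by parts and Lemma \ref{lem:laplace} give
\[
\E_P[\xi\,w^\top\nabla_g\log p(Y|G)]=\E_P[\xi^2-1]=\Delta_0 .
\]
Expanding the square, we obtain
\[
\E_P\Big|\nabla_g\log\frac{dP}{dQ_{\Delta_0}}\Big|^2=\cF-\frac{\Delta_0^2}{1+\Delta_0}=o(\Delta_0^2).
\]
The logarithmic Sobolev inequality \cite{Gro} states that $\KL(\mu\|\nu)\le\frac12\|\Sigma\|\,\E_\mu|\nabla\log(d\mu/d\nu)|^2$ for $\nu=\cN(0,\Sigma)$. Applied to the conditional laws of $g$, it yields
\begin{equation}\label{eq:KL}
\KL(P\|Q_{\Delta_0})=o(\Delta_0^2).
\end{equation}

\textit{Step 2: tilting the column.} Define $\lambda$ and $t$ by
\[
\lambda=\frac{\Delta_0\sqrt{\log k}}{\sqrt{\log k}+\sqrt{\log(d-k)}}\le\frac{\Delta_0}2,\qquad \frac1{1+t}=\frac1{1+\Delta_0}+\lambda .
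\]
Then $t\sim\Delta_0-\lambda$, so $n\lambda^2/4\sim(1-\gamma)\log k$ and $nt^2/4\sim(1-\gamma)\log(d-k)$. Let $z(\lambda)=\log\E_Pe^{-\lambda\xi^2/2}$, and put
\[
d\tilde P=e^{-\lambda\xi^2/2-z(\lambda)}dP,\qquad \Psi_u=\prod_{i=1}^ne^{-\lambda\xi_{iu}^2/2-z(\lambda)} .
\]
By Lemma \ref{lem:laplace}, $z'(0)=-(1+\Delta_0)/2$, and $z''=\frac12+o(1)$ uniformly on $[0,\Delta_0]$. Hence under $\tilde P$ the variable $\xi^2$ has mean $1+t+o(t)$ and variance $2+o(1)$. Moreover, $\lambda z'(\lambda)-z(\lambda)\sim\lambda^2/4$. Chebyshev's inequality and \eqref{eq:Qt} now show that, in $\tilde P^n$-probability,
\begin{equation}\label{eq:lln}
\frac{\log\Psi_u}{\log k}\to1-\gamma,\qquad \frac{\log(dQ_t^n/dQ_0^n)}{\log(d-k)}\to1-\gamma .
\end{equation}

Suppose a draw from $P$ or from $Q_{\Delta_0}$ is accepted with probability $e^{-\lambda\xi^2/2}$. Given acceptance, its law is $\tilde P$ or $Q_t$, respectively. The chain rule and \eqref{eq:KL} give
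\[
\KL(\tilde P\|Q_t)\le e^{-z(\lambda)}\KL(P\|Q_{\Delta_0})=o(\Delta_0^2).
\]
Under $\tilde P^n$, the positive part of $\log(d\tilde P^n/dQ_t^n)$ therefore has mean at most $1+o(n\Delta_0^2)=o(\log(d-k))$. Together with \eqref{eq:lln}, this gives
\begin{equation}\label{eq:dens}
\tilde P^n\big(d\tilde P^n/dQ_0^n>(d-k)^{1-\gamma/2}\big)\to0 .
\end{equation}

\textit{Step 3: competing columns.} Given the data, let $\pi$ be the probability that the likelihood does not decrease when column $u$ is replaced, in all $n$ samples, by fresh standard normal vectors. Under $Q_0^n$ the original and fresh columns are conditionally independent and identically distributed. Hence $Q_0^n(\pi\le\alpha)\le\alpha$ for all $\alpha\ge0$. By \eqref{eq:dens},
\[
\tilde P^n\big(\pi\le(d-k)^{-1+\gamma/4}\big)\le o(1)+(d-k)^{-\gamma/4}\to0 .
\]
The $d-k$ columns outside $\cS$ are such fresh replacements. So the number of exchanges of $u$ that do not decrease the likelihood is conditionally binomial with parameters $d-k$ and $\pi$. Thus $E$ has probability $1-o(1)$ after tilting by $\Psi_u$. With $\Psi_u'=\Psi_u\one\{\Psi_u\le k^{1-\gamma/2}\}$, equation \eqref{eq:lln} then gives $\E[\Psi_u'\one_E]\to1$.

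\textit{Step 4: removing the tilt.} For distinct $u,u'\in U$, Lemma \ref{lem:laplace} and the inequality $1-2y\le(1-y)^2$ give $\E[\Psi_u\Psi_{u'}]\le1$. So $\bar\Psi=\ell^{-1}\sum_{u\in U}\Psi_u'$ satisfies
\[
\E\bar\Psi^2\le1+k^{1-\gamma/2}/\ell=1+o(1).
\]
By symmetry, $\E[\bar\Psi\one_E]\to1$. The Cauchy--Schwarz inequality gives $\Pr(E)\ge(\E[\bar\Psi\one_E])^2/\E\bar\Psi^2\to1$. Theorem \ref{thm:main} follows.

\section{Discussion}\label{sec:disc}
Below the transition, no estimator improves on normalized correlations, even in the leading constant. Above it, each sample spends $k\log2$ of its resolution on its own signs, and the rest identifies the support.

Several questions remain. Theorem \ref{thm:main} does not cover the window $\sR=(1+o(1))k\log2$, and it does not give exact constants when $m$ or $k/m$ is bounded. Part (ii) assumes $k\le d^{1-\eta}$. Its estimator also takes exponential time, and we do not know when an efficient one can match it.

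\begin{appendices}
\section{}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
Scale so that $|x|^2+\tau^2=1$. Then $|Y|^2\sim\chi^2_m$. Given $Y$, the vector $(\xi_u)_{u\in U}$ has law $\cN(|Y|x_U,\,I-x_Ux_U^\top)$. With $A=1+\lambda(1-\theta)$, the conditional expectation in question equals
\[
(1+\lambda)^{-(|U|-1)/2}A^{-1/2}\exp\big(-\lambda\theta|Y|^2/(2A)\big).
\]
The exponential has mean $(A/(1+\lambda))^{m/2}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Let the block have $p$ pairs, with parameters $t_j$ and $t_j'$ in the two draws. Put $V=p^{-1}\sum_j(t_j-t_j')^2\le1$. In pair $j$, corresponding magnitudes differ by at least $\beta(b-a)|t_j-t_j'|/2$. Therefore
\[
1-|\rho|\ge\frac{\tau_B^2+\frac12\sum_{u\in B}(|x_u|-|x_u'|)^2}{v_B^2}\ge c\,\eps^2V .
\]
Bounding the volume of a ball gives $\Pr(V\le y)\le(2\pi ey)^{p/2}$. Hence $\E_0V^{-q}\le2(2\pi e)^q$ for $q\le p/4$, a range that includes $q\le3m$. This proves the first claim.

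For the second, scale to $v_B=1$. If $\rho>1-\zeta$, then $rb^2\ge1/2$ and $|x-x'|^2<2\zeta$. Each disagreement in sign adds at least $b^2$ to $|x-x'|^2$, so there are at most $4\zeta r$ disagreements. This last event has probability at most $2^{-r}e^{rh(4\zeta)}$ and is independent of $V$. The case $\rho<-(1-\zeta)$ is symmetric.
\end{proof}

\section{}
This appendix proves Lemma \ref{lem:column}, with $\beta$ and $\eta$ fixed. All estimates are uniform in $a$, $b$ and $\tau>0$. Call a block \emph{subcritical} if $\sR\le(1-\eta/2)r\log2$.

In the next two lemmas the block is scaled to $v_B=1$, so that $rb^2\le4$. Brackets $\langle\cdot\rangle$ denote the average over independent draws $x,x'$ from the posterior given the first $m-1$ rows and their measurements. Put
\[
\kappa=\E\big\langle\rho^2(1-|\rho|)^{-4}\big\rangle .
\]

\begin{lemma}\label{lem:post}
For a subcritical block, $\kappa=o(mrb^4)$. In particular, $\kappa\to0$.
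\end{lemma}
\begin{proof}
Let $y\in\mathbb{R}^{m-1}$ collect the measurements. Let $\Lambda$ be the likelihood ratio relative to the law $Q$ under which $y$ is standard normal and independent of the rows. For $F(x,x')\ge0$ and an event $T$ determined by $y$, the Cauchy--Schwarz inequality gives
\[
\big(\E[\one_T\langle F\rangle]\big)^2=\big(\E_Q[\one_T\Lambda\langle F\rangle]\big)^2\le\E_Q[\one_T\Lambda^2\langle F^2\rangle].
\]
We evaluate the right side by \eqref{eq:mehler}, first for the sure event and then for $T=\{|y|^2\le c_0r\}$, with $c_0$ chosen below. This gives
\begin{align}
(\E\langle F\rangle)^2&\le\E_0[F^2(1-|\rho|)^{-m}],\label{eq:tr1}\\
(\E[\one_T\langle F\rangle])^2&\le e^{c_0r/2}\,\E_0[F^2(1-|\rho|)^{-m/2}].\label{eq:tr2}
\end{align}

\textit{Small overlaps.} Under the prior, $\rho$ is subgaussian with variance parameter $\omega=rb^4\le16/r$. For $|\rho|\le1/2$ we have $(1-|\rho|)^{-m}\le e^{2m|\rho|}$. By \eqref{eq:tr1} and Cauchy--Schwarz,
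\[
\E\langle\one\{t\le|\rho|\le1/2\}\rangle\le\big(2e^{-t^2/(2\omega)}\big)^{1/4}\big(2e^{8m^2\omega}\big)^{1/4}.
\]
Integrating the minimum of this bound and $1$ shows that $|\rho|\le1/2$ contributes at most $C(\omega+m^2\omega^2)$ to $\kappa$. This is $o(m\omega)$, because $1\ll m\ll r$.

\textit{Large overlaps.} The event $|\rho|>1/2$ is possible only if $\omega\ge1/(4r)$. It thus suffices to prove $\E\langle F\rangle\le e^{-cr}$ for $F=(1-|\rho|)^{-4}\one\{|\rho|>1/2\}$. Fix $\zeta\le1/8$ with $h(4\zeta)\le(\eta/4)\log2$, and let $q=m/2+8$. The subgaussian tail bound and Lemma \ref{lem:prior} give
\[
\E_0[F^2(1-|\rho|)^{-m/2}]\le2\zeta^{-q}e^{-r/128}+2^{1-r}e^{rh(4\zeta)+(1+16/m)\sR+O(m)}\le e^{-c_0r}
\]
for some $c_0>0$ that depends on $\eta$. By \eqref{eq:tr2}, $\E[\one_T\langle F\rangle]\le e^{-c_0r/4}$.

The vector $y$ is standard normal under the true law too, so $\Pr(T^c)\le e^{-cr}$. By Jensen's inequality, \eqref{eq:tr1} and Lemma \ref{lem:prior},
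\[
\E\langle F^2\rangle\le\big(\E\langle(1-|\rho|)^{-m}\rangle\big)^{8/m}\le\big(\E_0(1-|\rho|)^{-3m}\big)^{4/m}\le(C/\eps^2)^{12}=e^{o(r)},
\]
where we used $\log(1/\eps)\le r/m$. Cauchy--Schwarz now gives $\E[\one_{T^c}\langle F\rangle]\le e^{-cr}$.
\end{proof}

Next we add the last row. Let $(y,g)$ be standard normal and independent of the first $m-1$ rows and measurements. For a function $\phi$ of the input, define
\[
f_\phi(y)=\langle\phi(x)M_x(y,g)\rangle,\qquad f=f_1,\qquad \cJ(\phi)=\E\frac{(\partial^*f_\phi)^2}{f},
\]
where $\partial^*F=yF-F'$. If $g$ is the last row, then $\varphi f$ is the conditional density of the last measurement.

\begin{lemma}\label{lem:row}
If $|\phi|\le1$ and $\zeta\in(0,1)$, then
\[
\cJ(\phi)\le(1-\zeta)^{-1}\,\E\langle\phi(x)\phi(x')(1+2\rho)\rangle+C_\zeta\,\kappa .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mehler}, $f_\phi=\sum_jc_j\mathsf h_j(y)$ with $\E_gc_j^2=\langle\phi(x)\phi(x')\rho^j\rangle$. These terms decay geometrically because $\tau_B>0$, so we may differentiate term by term. Recall that $\mathsf h_j'=\sqrt j\,\mathsf h_{j-1}$ and $\partial^*\mathsf h_j=\sqrt{j+1}\,\mathsf h_{j+1}$. Note also that
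\begin{equation}\label{eq:high}
\sum_{j\ge2}j^3\,\E\langle|\rho|^j\rangle\le C\kappa .
\end{equation}
Hence $\E(\partial^*f_\phi)^2\le\E\langle\phi(x)\phi(x')(1+2\rho)\rangle+C\kappa$. This bounds the contribution of $\{f\ge1-\zeta\}$ as required. It remains to treat $\mathcal B=\{f<1-\zeta\}$.

Write $f=1+y\,g^\top\langle x\rangle+\bar f$, where $\bar f$ collects the terms with $j\ge2$. Then
\[
\one_{\mathcal B}\le C_\zeta\big((y\,g^\top\langle x\rangle)^4+\bar f^{\,2}\big).
\]
We have $|\langle x\rangle|^4=\langle\rho\rangle^2\le\langle\rho^2\rangle$ and $y\bar f=\partial^*\bar f+\bar f'$. With \eqref{eq:high}, these give
\begin{equation}\label{eq:bad}
\E[(1+y^2)\one_{\mathcal B}]\le C_\zeta\kappa .
\end{equation}

To control the small denominator, we use a local form of Glaeser's inequality \cite{Gla}. Let $F\ge0$ be smooth, let $t_y=1/(2+|y|)$, and let $D_F(y)=\sup_{|z-y|\le t_y}|F''(z)|$. Taylor's formula and nonnegativity give $|F'(y)|\le F(y)/t+tD_F(y)/2$ for $0<t\le t_y$. Optimizing over $t$ yields
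\begin{equation}\label{eq:gla}
(\partial^*F)^2\le CF\big((1+y^2)F+D_F\big).
\end{equation}
By the fundamental theorem of calculus,
\[
D_F(y)^2\le\frac{C}{t_y}\int_{|z-y|\le t_y}\big(F''(z)^2+F'''(z)^2\big)dz .
\]
On this interval, $\varphi(y)/\varphi(z)$ and $t_y/t_z$ are bounded above and below by positive constants. Fubini's theorem therefore gives $\E_yD_F^2\le C\,\E_y[(F'')^2+(F''')^2]$.

Apply this to $F_\pm=f_{(1\pm\phi)/2}$. These functions satisfy $0\le F_\pm\le f$ and $f_\phi=F_+-F_-$. Second derivatives remove the terms with $j\le1$, so $\E D_{F_\pm}^2\le C\kappa$ by \eqref{eq:high}. On $\mathcal B$, inequality \eqref{eq:gla} gives
\[
(\partial^*f_\phi)^2/f\le C\big(1+y^2+D_{F_+}^2+D_{F_-}^2\big).
\]
Taking expectations over $\mathcal B$ and using \eqref{eq:bad} completes the proof.
\end{proof}

\begin{lemma}\label{lem:loc}
Let a subcritical block have output $N$ with density $p$ given $G_B$, and let $J=\int\nabla p\,\nabla p^\top/p$. Let $s$ be a uniform sign and $g\sim\cN(0,I_m)$, independent of each other and of the block. Put $\mu=\E[s\mid G_B,g,N+asg]$. Then
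\[
\E\tr J\le(1+o(1))\frac m{v_B^2},\qquad \E\|J\|=o\Big(\frac m{v_B^2}\Big),\qquad \E\mu^2\le(1+o(1))\frac{ma^2}{v_B^2}.
\]
\end{lemma}
\begin{proof}
Scale to $v_B=1$. The rows are exchangeable and $(\varphi f)'=-\varphi\,\partial^*f$, so $\E\tr J=m\cJ(1)$. We have $\E\langle|\rho|\rangle\le\sqrt\kappa\to0$. Lemma \ref{lem:row}, with $\zeta$ arbitrary, then gives $\cJ(1)\le1+o(1)$.

Let $\Sigma=\mathrm{Cov}(N\mid G_B)$, so that $\E\tr\Sigma=m$. The Cram\'er--Rao inequality gives $J\succeq\Sigma^{-1}\succeq2I-\Sigma$. Hence $\|J\|\le2+\tr(J-2I+\Sigma)$, and the right side has mean $o(m)$.

Finally, with $p_\pm=p(\cdot\mp ag)$,
\[
\E\mu^2=\E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\E\int(\sqrt{p_+}-\sqrt{p_-})^2\le4a^2\,\E\int(g^\top\nabla\sqrt p)^2=a^2\,\E\tr J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:column}]
\textit{Case $b\le2a$.} The whole model is a subcritical block, and it remains one when $u$ is removed. Scale to $v_0=1$, so that $a^2\le1/k$, and let $\phi(x)=\sgn(x_u)$. The derivative of $\varphi f$ with respect to entry $u$ of the last row is $a\varphi\,\partial^*f_\phi$. By exchangeability of the rows, $\cF=ma^2\cJ(\phi)$. We bound the three terms in Lemma \ref{lem:row}.

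First, conditional Jensen's inequality and Lemma \ref{lem:loc}, applied to the model without $u$, give
\[
\E\langle\phi\rangle^2\le\E\big[\E[\phi\mid G,Y]^2\big]\le(1+o(1))ma^2 .
\]
Second, the quantities $\E\langle x_jx_j'\rho\rangle=\sum_{j'}\E\langle x_jx_{j'}\rangle^2$ are nonnegative, and their sum over $j$ is $\E\langle\rho^2\rangle\le\kappa$. They are equal for the $\ell$ weak coordinates. By Lemma \ref{lem:post},
\[
\E\langle\phi(x)\phi(x')\rho\rangle\le\frac{\kappa}{\ell a^2}=o\Big(\frac{mkb^4}{\ell a^2}\Big)=o(ma^2).
\]
Third, $\kappa=o(ma^2)$, because $kb^4\le16a^2$.

Since $\zeta$ is arbitrary, $\cF\le(1+o(1))m^2a^4/v_0^4$ in the original units. The claim follows from $v_0^2\ge(1-2\beta-2/k)v^2$.

\textit{Case $b>2a$.} Now $\eps\ge1/2$, so $\sR\le m$ and every block is subcritical. Divide the pairs as evenly as possible into $K$ blocks, and give each an independent share $\tau^2/K$ of the noise variance. With $g=G_u$ and $s=\sgn(x_u)$,
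\[
Y=asg+N_0+N_1+\dots+N_K,
\]
where $N_0$ comes from the other weak coordinates. Each of the $K$ blocks has $v_B^2\ge(1-2\beta-o(1))v^2/K$. A union of $K-1$ of them is a block with $v_B^2\ge(1-3\beta-o(1))v^2$.

For $j\in[K]$, let $p_j$ be the density of $N_j$ given $G$, and define
\[
\psi_j=-\nabla\log p_j(N_j),\quad J_j=\E[\psi_j\psi_j^\top\mid G],\quad \mu_j=\E[s\mid G,\,Y-N_0-N_j].
\]
The pair $(\psi_j,J_j)$ depends only on block $j$ and is independent of $\mu_j$. We represent the score as a conditional expectation, following Stam \cite{Sta}; products of scores are used in a related way in \cite{Bob}. Differentiating the convolution through $p_j$ gives
\[
\nabla_g\log p(Y|G)=a\,\E[s\psi_j\mid G,Y]=a\,\E[\mu_j\psi_j\mid G,Y].
\]
For the second equality, condition first on $(G,N_0,N_j,Y)$. Averaging over $j$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:avg}
\cF\le\frac{a^2}{K^2}\sum_{j,l=1}^K\E[\mu_j\mu_l\,\psi_j^\top\psi_l].
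\end{equation}
By Lemma \ref{lem:loc}, each diagonal term satisfies
\[
\E\mu_j^2\cdot\E\tr J_j\le(1+C_0\beta+o(1))\,Km^2a^2/v^4 .
\]

For $j\ne l$, let $\E'$ integrate over $N_j$ and $N_l$, with $G$, $s$ and the other outputs fixed. Then $\mu_l\psi_j$ is a function of $N_j$ alone, and $\mu_j\psi_l$ is a function of $N_l$ alone. Cauchy--Schwarz gives $|\E'[\mu_l\psi_j]|^2\le\|J_j\|\,\E'\mu_l^2$. Consequently,
\[
\E'[\mu_j\mu_l\,\psi_j^\top\psi_l]\le\big(\|J_j\|\,\E'\mu_l^2\cdot\|J_l\|\,\E'\mu_j^2\big)^{1/2}\le\tfrac12\big(\|J_j\|\,\E'\mu_j^2+\|J_l\|\,\E'\mu_l^2\big).
\]
By independence and Lemma \ref{lem:loc}, the right side has mean $o(m^2a^2/v^4)$. Substituting both bounds into \eqref{eq:avg} proves the lemma.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{DCS} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403, 2009.
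\bibitem{Bob} S. G. Bobkov, ``Fisher-type information involving higher order derivatives,'' preprint, 2024.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, ``Variable selection with Hamming loss,'' \emph{Ann. Statist.}, 2018.
\bibitem{Gla} G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, 1963.
\bibitem{Gro} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, 1975.
\bibitem{LM} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, 2000.
\bibitem{NT} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{PYL} S. Park, N. Y. Yu and H.-N. Lee, ``An information-theoretic study for joint sparsity pattern recovery with different sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, 2017; see also arXiv:1604.00742.
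\bibitem{RMT19} L. Ramesh, C. R. Murthy and H. Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247, 2019.
\bibitem{RMT21} L. Ramesh, C. R. Murthy and H. Tyagi, ``Phase transitions for support recovery from Gaussian linear measurements,'' \emph{Proc. IEEE ISIT}, pp.\ 1606--1611, 2021; arXiv:2102.00235.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' \emph{Proc. COLT}, 2019.
\bibitem{Sta} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, 1959.
\bibitem{Tan} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, 2002.
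\bibitem{Wai} M. J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\end{thebibliography}
\end{document}
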